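# When Labels Arrive First: A Square-Root Memory Law for Learning with Asynchronous Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stream with asynchronous labels, the half of a data item that comes first has to be remembered until the other half arrives. We determine what this costs when binary labels precede their features by a fixed delay $d$. We study least squares on i.i.d. data with bounded isotropic features in $\mathbb R^n$ and optimal loss at most $\nu$. The learner is any algorithm with $M$ bits of memory and free read-only randomness. For $M$ at least of order $n\log^4T$ and horizons $T$ beyond an explicit burn-in, the minimax excess risk is $\nu n/(\rho T)$ up to factors polylogarithmic in $T$, where

$$\rho=\min\Big\{1,\ \frac{M}{\nu d},\ \frac{2^{\sqrt{2\log_2 D}}}{D}\Big\},\qquad D=\max\Big\{1,\frac{nd}{M^2}\Big\}.$$

In this range, and up to logarithms, $\nu d+\sqrt{nd}$ bits are necessary and sufficient to learn as fast as on a synchronous stream. This can be far less than one bit per pending label. The upper bound comes from a label sketch that corrects pseudo-label hints for any data distribution and any loss with bounded gradients. The lower bound holds for all algorithms and matches even the constant in the exponent $\sqrt{2\log_2D}$.

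**Key Words and Phrases:** Data streams, Asynchronous data, Memory lower bounds, Sketching

## 1 INTRODUCTION

In many streaming systems, the feature and the label of a data item travel through different channels. A complaint about a taxi ride can reach the server long before the video of that ride. Qian, Zhang, Zhao and Zhou [15] formalized such streams as *learning with asynchronous labels*. Their method uses pseudo-labels and label sketches as hints, and they analyze it under a budget on the number of stored models.

Storage is one of their main concerns, but counting models leaves out a cost. The usual model of delayed feedback eventually hands the learner a complete gradient. In an asynchronous stream, the learner must join the two halves itself. With delay $d$, there are always $d$ unmatched halves to remember.

It is natural to expect memory linear in $d$. When labels come first, a buffer of $M$ bits holds $M$ of them, so a fraction $M/d$ of the items can be joined. The labels may also be independent fair bits, which cannot be compressed when they arrive. On the other hand, a good model predicts most labels once their features appear. How much memory can such hints save?

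We answer this question, up to logarithmic factors, for i.i.d. streams with a fixed delay. Our contributions are the following.

1. We propose the *label sieve*, which estimates the bias of a pseudo-label hint. When the hint is accurate enough, the number of pending items that the sieve covers grows quadratically with the memory. A multi-scale construction gains a further factor $2^{\sqrt{2\log_2D}}$. The sieve makes no assumption on the form of the distribution or of the predictor.
2. We prove a matching lower bound for all $M$-bit algorithms. This determines the minimax risk of least squares with bounded isotropic features, in the parameter range of Theorem 1.
3. We obtain a separation between the two arrival orders. At low noise and for long enough streams, the synchronous rate takes about $\sqrt{nd}$ bits beyond the model when labels come first. It takes $\Omega(nd)$ bits when features come first.

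Section 2 reviews related work and Section 3 states the problem. Section 4 gives the method, Section 5 the results, and Section 6 the proofs. Section 7 concludes.

## 2 RELATED WORK

We know of no earlier result of this kind for labels that precede their features. Three lines of work are close.

**Delayed Feedback and Storage Budgets.** Delay multiplies the regret on adversarial data [12, 22], while its cost on stochastic data is typically additive [1, 12]. Hints under delay are analyzed in [6, 15]. Ryabchenko, Attias and Roy [17, 18] limit the number of pending rounds that the learner may track. In their model the feedback of an untracked round is lost, so pending items cannot be encoded jointly. Joint encoding is the source of our gains.

**Learning with Limited Memory.** Memory–sample trade-offs are known for parities [16], regression [19, 21] and correlation detection [5]; see the survey [4]. These works receive complete examples, so the cost of joining two streams does not arise.

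**Estimation from Separated Data.** Zhang and Berger [23], Hadar and Shayevitz [9], and Hadar, Liu, Polyanskiy and Shayevitz [8] estimate the dependence between variables held by two parties. Our term $M/(\nu d)$ is the analogue of the gain for strongly correlated variables in [8]. Their receiver has access to all its data, whereas ours is itself a streaming algorithm with $M$ bits. This second constraint produces the term involving $D$. A square-root balance between block fingerprints and one buffered block also appears in the streaming recognition of well-parenthesized expressions [13].

We use several known ideas. Decoding a hash with side information is due to Slepian and Wolf [20], and nested hashes to Merkle [14]. Correcting a pseudo-label average is the principle of prediction-powered inference [2]. The lower bound uses the van Trees method [7], a Fisher information estimate in the style of [3], and a stopping argument in the style of John and Nirenberg [11]. The multi-scale sieve and the matching inequality in Lemma 4 are, to our knowledge, new.

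## 3 PROBLEM FORMULATION

The items $(\mathbf x_t,y_t)$ are i.i.d., with $y_t\in\{-1,1\}$. The learner has a state $S_t\in\{0,1\}^M$, with $S_0$ fixed. It also has a read-only random seed $\xi$, which is independent of the data and is not charged to the memory.

> **Protocol (labels first, delay $d\ge1$).** At each time $t=1,\dots,T$:
> 1. The learner receives $y_t$ and, if $t>d$, the feature $\mathbf x_{t-d}$.
> 2. It computes $S_t$ as an arbitrary measurable function of $t$, $S_{t-1}$, $\xi$ and these arrivals.
>
> The output is a function of $S_T$ and $\xi$.

Only the memory carried between rounds is restricted. In the *features-first* protocol, used for comparison, round $t$ delivers $\mathbf x_t$ and $y_{t-d}$. The learner knows all numerical parameters.

Throughout, $\log$ has base 2, and $c,C$ are positive universal constants that may change from line to line. We write

$$D=\max\Big\{1,\frac{nd}{M^2}\Big\},\qquad \rho(\eta)=\min\Big\{1,\frac M{\eta d},\frac{2^{\sqrt{2\log D}}}{D}\Big\}.$$

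## 4 PROPOSED METHOD

### 4.1 Correcting a Hint

Let $g$ be a classifier with error probability at most $\eta$. For any loss $\ell$,

$$\mathbb E\nabla\ell(\mathbf w;\mathbf x,y)=\mathbb E\nabla\ell(\mathbf w;\mathbf x,g(\mathbf x))+\mathbf b,\qquad \mathbf b=\mathbb E\big[f(\mathbf x)\mathbb 1\{y\ne g(\mathbf x)\}\big],\tag{1}$$

where $f(\mathbf x)=\nabla\ell(\mathbf w;\mathbf x,-g(\mathbf x))-\nabla\ell(\mathbf w;\mathbf x,g(\mathbf x))\in\mathbb R^n$. The first term is the mean of the pseudo-label hint and needs no labels. To estimate $\mathbf b$, we must catch the features on which $g$ is wrong.

Ignoring logarithms, a first solution is as follows. Replace each block of $k$ labels by a short hash, called a *tag*. When the features of the block arrive, hold all $k$ of them. Compare the tag with the predicted labeling and with its $k$ one-bit changes. If the block contains a single mistake, this locates it. With $M$ tags and $k=M/n$, we cover $M^2/n$ pending items.

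### 4.2 Sieving the Pending Labels

To do better, a tag must cover more features than we can hold. We let the labels themselves decide which positions are covered. A feature can then be dropped as soon as the hypothesis "this item is the mistake" implies that it is not covered.

**Parameters.** For a large constant $C_0$, set

$$B=2\lceil C_0\log T\rceil,\quad \lambda=B^3,\quad \mu=\Big\lfloor \frac M{100B}\Big\rfloor,\quad \bar v=\Big\lceil\frac1{2\eta}\Big\rceil,$$

$$k=\min\Big\{\Big\lfloor \frac M{nB^4}\Big\rfloor,\ \bar v,\ d\Big\},\qquad \Lambda_j=k\lambda^j2^{j(j-1)/2}.$$

If $\mu k>d$, let $J=0$. Otherwise let $J$ be the largest $j\ge0$ with $k2^j\le\bar v$ and $\mu2^j\Lambda_j\le d$. Put $v=k2^J$ and $\tau=\min\{1,\mu2^J\Lambda_J/d\}$. In both cases $v\le\bar v$, $\Lambda_J\le d$ and $J\le\sqrt{2\log d}$.

**Segments.** Cut the items into level-0 segments of length $k$. A level-$(j+1)$ segment consists of $\lambda2^j$ consecutive level-$j$ segments, grouped into consecutive *pairs*. A level-$j$ segment has length $\Lambda_j$. We use only the level-$J$ segments contained in $\{1,\dots,T-d\}$.

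**Clusters.** A level-0 cluster is a level-0 segment together with any labeling of it. A level-$(j+1)$ cluster is the union of two level-$j$ clusters, one from each member of a pair. Thus a level-$j$ cluster labels $k2^j$ positions.

The seed supplies a random function. Each of its values consists of a uniform $B$-bit tag and an independent coin with success probability $1/\lambda$. For a level-0 cluster we evaluate it on the segment and the labeling. For a higher cluster we evaluate it on the pair and the tags of the two parts.

Every level-0 cluster is *alive*. A higher cluster is alive if both parts are alive and its coin succeeds. Only the tags of clusters are stored, never their positions or labels.

> **Algorithm 1: Label Sieve**
> 1. *Label side.* For each segment, list the alive clusters of its level that agree with the true labels. When a level-$J$ segment ends, *register* each listed cluster independently with probability $\tau$. Keep only the registered tags and their segment numbers.
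> 2. *Feature side.* Compute $\hat y_t=g(\mathbf x_t)$. For each segment, list the alive clusters of its level that agree with $\hat y$. Also list those that differ from $\hat y$ at exactly one position $t$, each with the value $f(\mathbf x_t)$.
> 3. *Matching.* When the feature side finishes a level-$J$ segment, process and erase its registered tags. If a tag matches a cluster that agrees with $\hat y$, set $(W,\Delta)=(1,\mathbf 0)$. If it matches a cluster that differs at $t$, set $(W,\Delta)=(1/v,f(\mathbf x_t)/v)$. Otherwise set $(W,\Delta)=(0,\mathbf 0)$.
> 4. Output $\hat{\mathbf b}=\bar\Delta/\max\{\bar W,1/2\}$, where the averages are over the registered clusters.

Lists are built bottom-up. When both members of a pair are complete, we combine their lists, append the survivors to the parent's list, and erase the two lists. Thus $O(J+1)$ lists exist at any time. The algorithm outputs $\mathbf 0$ if nothing is registered or if it would exceed $M/2$ bits.

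### 4.3 Learning with the Sieve

For the squared loss with isotropic features, we first find a rough model and then correct it once.

> **Algorithm 2: Least Squares with Corrected Hints**
> 1. Start from $\mathbf w=\mathbf 0$ and repeat the following $\lceil\log T\rceil$ times. Store $1000nB$ fresh labels and wait for their features. On each of $B$ groups of $1000n$ items, average $\mathbf w+(y-\langle\mathbf w,\mathbf x\rangle)\mathbf x$. Select the average that is the center of the smallest ball containing more than half of the averages. Let $\mathbf w$ be its projection onto the unit ball.
> 2. Let $g(\mathbf x)=\operatorname{sign}\langle\mathbf w,\mathbf x\rangle$. In the last $\lfloor T/2\rfloor$ rounds, run Algorithm 1 on fresh items with $f(\mathbf x)=-2g(\mathbf x)\mathbf x$ and $\eta=\min\{1,4\nu\}$. Over their features, also compute the average $\hat{\mathbf h}$ of $(g(\mathbf x)-\langle\mathbf w,\mathbf x\rangle)\mathbf x$.
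> 3. Output the projection of $\mathbf w+\hat{\mathbf h}+\hat{\mathbf b}$ onto the unit ball.

Stored numbers are rounded to $O(\log T)$ bits.

## 5 THEORETICAL RESULT

Let $L(\mathbf w)=\mathbb E(y-\langle\mathbf w,\mathbf x\rangle)^2$ and $\nu\in(0,1]$.

**Assumption 1.** The features satisfy $\mathbb E\,\mathbf x\mathbf x^\top=I_n$ and $\|\mathbf x\|^2\le2n$.

**Assumption 2.** The optimal loss satisfies $\min_{\mathbf w}L(\mathbf w)\le\nu$.

The minimizer is $\mathbf w^*=\mathbb E[y\mathbf x]$. It lies in the unit ball, and $L(\mathbf w)-L(\mathbf w^*)=\|\mathbf w-\mathbf w^*\|^2$. Define the minimax excess risk

$$\mathcal R=\inf\ \sup\ \mathbb E\big[L(\hat{\mathbf w})-L(\mathbf w^*)\big].$$

The infimum is over $M$-bit learners in the labels-first protocol. The supremum is over distributions satisfying Assumptions 1 and 2.

We first control the lists of the sieve. In the *ideal experiment*, every cluster receives its own independent tag and coin. The algorithm agrees with this experiment until two tags collide.

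**Lemma 1.** *Let $T\ge2d$ and $M\ge nB^4$, and fix a labeling of all items. For a segment $I$ of level $j\le J$, let $X_I$ count its alive level-$j$ clusters that agree with this labeling. Let $Z_I$ count those that differ in exactly one position. In the ideal experiment, $\mathbb EX_I=2^{-j}$ and $\mathbb EX_I^2\le2\,\mathbb EX_I$. With probability at least $1-T^{-10}$, all segments satisfy $X_I\le B$ and $Z_I\le2kB^2$.*

The following is our main result.

**Theorem 1.** *Let $n\ge3$, $M\ge Cn\log^4T$ and $T\ge\max\{C(d+n)\log^2T,\ n/(\nu\rho(\nu))\}$. Then*

$$\frac{c}{\log^2T}\cdot\frac{\nu n}{\rho(\nu)T}\ \le\ \mathcal R\ \le\ C\log^9T\cdot\frac{\nu n}{\rho(\nu)T}.$$

**Proof Sketch.** Each level of the sieve doubles the number of items covered by a tag, while level $j$ makes alive clusters about $2^j$ times rarer. After $J$ levels they are about $2^{J^2/2}$ times rarer. A window of $d$ items still contains enough of them to fill the memory as long as $2^{J^2/2}\lesssim D$.

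For the lower bound, we measure the Fisher information that the learner retains from an interval, as a function of the label string. This quantity is subadditive. Its mean under fresh uniform labels is small on every interval, because the learner then cannot tell where the mistakes are. These two facts bound its $p$-th moment with a factor $2^{p(p-1)/2}$. Optimizing $p$ gives the same exponent as the sieve. □

**Remark 1.** The factor $2^{\sqrt{2\log D}}$ is not absorbed by the logarithms. Take $n=3$, $M=\lceil d^{1/4}\rceil$, $\nu=1/d$ and $T=d^2$. Then $\rho\asymp d^{-1/2}2^{\sqrt{\log d}}$, and the last factor exceeds every fixed power of $\log T$ for large $d$. A buffer of raw labels joins only a fraction $d^{-3/4}$ of these items.

Both halves of Theorem 1 hold more generally. The first needs neither assumption.

**Theorem 2.** *Let $T\ge\max\{2d,n\}$, $M\ge Cn\log^4T$ and $\eta\in[1/T,1]$. Let the items be i.i.d. from any distribution with binary labels. Suppose the learner can evaluate a classifier $g$ of error at most $\eta$ and a map $f$ into $\mathbb R^n$ with $\|f\|\le F$. Then Algorithm 1 uses at most $M/2$ bits, and the vector $\mathbf b$ in (1) satisfies*

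$$\mathbb E\|\hat{\mathbf b}-\mathbf b\|^2\le C\log^9T\cdot\frac{F^2\eta}{\rho(\eta)T}.$$

**Theorem 3.** *Let $M\ge n\ge3$ and $T\ge d$. Then*

$$\mathcal R\ge c\min\Big\{\nu^2,\ \frac{\nu n}{\rho(\nu)\,T\log^2(2D)}\Big\}.$$

*In the features-first protocol, the minimax excess risk is at least $c\min\{\nu^2,\ \frac{\nu n}T\cdot\frac{nd}M\}$.*

The proof also gives the lower bound $c\min\{\nu^2,\nu n/T\}$ with no delay and unlimited memory. We therefore call $\nu n/T$ the synchronous rate.

**Corollary 4.** *Assume the conditions of Theorem 1. If $M\ge\nu d+\sqrt{nd}$, then $\mathcal R\le C\nu n\log^9T/T$. Conversely, $\mathcal R\le A\nu n/T$ implies*

$$M\ge \frac{c\,(\nu d+\sqrt{nd})}{A\log^2T}.$$

*When features come first and $T\ge CAn/\nu$, the same risk requires $M\ge cnd/A$.*

**Remark 2.** The features-first bound is a short application of standard distributed estimation arguments. We include it to show that the saving depends on the arrival order. When features come first, no noise level is small enough to reduce the memory below order $nd$ on long streams.

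## 6 PROOF

### 6.1 Preliminary

We use two standard tail bounds for a sum $X$ of independent nonnegative variables $X_i$. If $X_i\le B$, $\mathbb EX\le a$ and $0<\epsilon\le1$, then

$$\Pr[X>(1+\epsilon)a]\le e^{-\epsilon^2a/(3B)}.\tag{2}$$

If instead $\mathbb EX_i^2\le2\mathbb EX_i$ for all $i$, then applying $e^{-x}\le1-x+x^2/2$ to $X_i/4$ gives

$$\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/16}.\tag{3}$$

A random vector $\mathbf z$ is *$\varsigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle\mathbf q,\mathbf z\rangle}\le e^{\varsigma^2\|\mathbf q\|^2/2}$ for all $\mathbf q$. This property is preserved when independent vectors are concatenated. The uniform law on the sphere of radius $r$ in $\mathbb R^p$ is $(r^2/p)$-sub-Gaussian.

**Lemma 2** (Compression Lemma). *If $\mathbf z$ is $\varsigma^2$-sub-Gaussian and $S$ takes at most $2^M$ values, then $\mathbb E\|\mathbb E[\mathbf z\mid S]\|^2\le2\varsigma^2M\ln2$.*

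*Proof.* For an event $E$ of positive probability, let $\mathbf m=\mathbb E[\mathbf z\mid E]$. Jensen's inequality gives $\Pr[E]\,e^{\langle\mathbf q,\mathbf m\rangle}\le e^{\varsigma^2\|\mathbf q\|^2/2}$. Taking $\mathbf q=\mathbf m/\varsigma^2$ yields $\|\mathbf m\|^2\le2\varsigma^2\ln(1/\Pr[E])$. Average over the values of $S$. □

**Lemma 3** (Cutting Lemma). *Let $R_t=F_t(R_{t-1},\zeta_t)$ be finite-valued, with $R_0$ fixed and independent inputs $\zeta_t$. Let $\gamma_t(\zeta_t)$ be bounded centered vectors. For $I=(i,i']$, put $V_I=\mathbb E[\sum_{t\in I}\gamma_t\mid R_i,R_{i'}]$. Cut $I$ into consecutive intervals $I_1,\dots,I_r$. Given the states at all their endpoints, the law of the inputs in $I_j$ depends only on the two states at the ends of $I_j$. Moreover,*

$$\mathbb E\|V_I\|^2\le\sum_j\mathbb E\|V_{I_j}\|^2.$$

*Proof.* Prescribing the endpoint states imposes one separate condition on the inputs of each $I_j$, and one on the inputs before $I$. This proves the first claim. Hence the conditional mean of $\sum_{t\in I}\gamma_t$ given all endpoint states is $\sum_jV_{I_j}$. Each $V_{I_j}$ is centered given the endpoint states up to the start of $I_j$, so the terms are orthogonal. Conditioning on fewer states can only decrease the second moment. □

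The next inequality is the core of the lower bound. Let $h\ge1$ be an integer and let $Y_1,\dots,Y_{M2^h}$ be independent and finite-valued. For $0\le j\le h$, call the intervals $(i2^j,(i+1)2^j]$ *dyadic of level $j$*. Call the $M$ intervals of level $h$ *blocks*. A family of random variables $\Phi_I\ge0$, indexed by dyadic intervals, is *admissible* if:

- (a) $\Phi_I$ is a function of $Y_1,\dots,Y_{\max I}$;
- (b) $\Phi_I\le\Phi_{I'}+\Phi_{I''}$ when $I',I''$ are the two halves of $I$;
- (c) $\Phi_I\le1$ at level 0;
- (d) $\mathbb E[\Phi_I\mid Y_t,\ t<\min I]\le1$ for every $I$.

**Lemma 4** (Sieve Inequality). *For any $2^M$ admissible families $\Phi^r$,*

$$\mathbb E\max_r\sum_{\text{blocks }I}\Phi^r_I\le8M(h+1)^2\,2^{\sqrt{2h}}.$$

*Proof.* We first treat a single family.

*Moments.* Let $A_p(j)$ be the maximum of $\mathbb E[\Phi_I^p\mid Y_t,\ t<\min I]$ over level-$j$ intervals and values of the past. Moment sequences are log-convex in $p$, and so is their maximum. By (d), for $1\le i\le p-1$,

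$$A_i(j)A_{p-i}(j)\le A_1(j)A_{p-1}(j)\le A_{p-1}(j).$$

Expand the $p$-th power of (b), and in each mixed term condition on everything before the right half. For $p\ge2$ this gives

$$A_p(j+1)\le2A_p(j)+2^pA_{p-1}(j).$$

It follows by induction that

$$A_p(j)\le2^j(j+1)^{p-1}2^{p(p-1)/2}.\tag{4}$$

Indeed, the cases $j=0$ and $p=1$ follow from (c) and (d). The inductive step uses $p+\binom{p-1}2=1+\binom p2$ and $(j+1)^{p-1}+(j+1)^{p-2}\le(j+2)^{p-1}$.

*Heavy intervals.* Put $G=4(h+1)2^{\sqrt{2h}}$ and call $I$ *heavy* if $\Phi_I>G$. Take $p=\lceil\sqrt{2h}\rceil$, so that $h/p+(p-1)/2\le\sqrt{2h}$. Condition on the past up to any time. By (4) and Markov's inequality, the probability that a given block contains a heavy interval lying entirely after that time is at most

$$\sum_{j=0}^h\frac{2^{h-j}A_p(j)}{G^p}\le\frac{2^h(h+1)^p2^{p(p-1)/2}}{G^p}\le\frac14.$$

Let $U$ be the largest number of disjoint heavy intervals in the block. It is attained by repeatedly choosing the next disjoint heavy interval with the earliest right endpoint. By (a), these endpoints are stopping times. Given the past before the block, we therefore have $\Pr[U\ge i]\le4^{-i}$, and so $\mathbb E2^U\le2$. The sum $U_{\rm tot}$ over the $M$ blocks then satisfies $\mathbb E2^{U_{\rm tot}}\le2^M$.

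*Decomposition.* Starting from a block, halve every heavy piece until none remains. Level-0 intervals are never heavy. The halved intervals form a tree with at most $U$ leaves and at most $h$ levels. So we end with at most $1+hU$ pieces, and (b) gives

$$\sum_{\text{blocks }I}\Phi_I\le G(M+hU_{\rm tot}).$$

Finally, Jensen's inequality gives $\mathbb E\max_rU^r_{\rm tot}\le\log\sum_r\mathbb E2^{U^r_{\rm tot}}\le2M$. The expectation in the lemma is thus at most $GM(1+2h)$. □

### 6.2 Proof of Lemma 1

At level 0, $X_I=1$ and $Z_I=k$. Let $I$ have level $j+1$, and write $\beta_j=2^{-j}$. The segment has $\lambda2^{j-1}$ independent pairs. Given the lower levels, a pair $(I',I'')$ contributes a $\mathrm{Bin}(X_{I'}X_{I''},1/\lambda)$ variable to $X_I$. By induction,

$$\mathbb EX_I=2^{j-1}\beta_j^2=\beta_{j+1},$$

$$\mathbb EX_I^2\le\beta_{j+1}^2+\lambda2^{j-1}\Big(\frac{\beta_j^2}\lambda+\frac{4\beta_j^2}{\lambda^2}\Big)\le\beta_{j+1}\Big(\frac32+\frac4\lambda\Big)\le2\beta_{j+1}.$$

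Next put $\epsilon=1/(10\sqrt{\log T})$ and $K_j=(1+\epsilon)^{2j}kB^2$. Since $J\le\sqrt{2\log T}$, we have $K_j\le2kB^2$ for $j\le J$. We prove level by level that $X_I\le B$ and $Z_I\le K_j$.

Over the children $I'$ of a level-$(j+1)$ segment $I$, the variables $\min\{X_{I'},B\}$ are independent with total mean at most $\lambda$. By (2), their sum exceeds $(1+\epsilon)\lambda$ with probability at most $e^{-\epsilon^2B^2/3}$. Suppose that it does not, and that the level-$j$ bounds hold. The numbers of candidates for the two lists of $I$ are then

$$\sum_{\rm pairs}X_{I'}X_{I''}\le\tfrac12B(1+\epsilon)\lambda,\qquad \sum_{\rm pairs}(X_{I'}Z_{I''}+Z_{I'}X_{I''})\le K_j(1+\epsilon)\lambda.$$

Each candidate survives independently with probability $1/\lambda$. By (2) for variables in $[0,1]$, we have $X_I>B$ with probability at most $e^{-B/10}$, and $Z_I>K_{j+1}$ with probability at most $e^{-\epsilon^2B^2/3}$. There are at most $T$ segments above level 0. A union bound finishes the proof when $C_0$ is large. □

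### 6.3 Proof of Theorem 2

Choose $C$ so that $M\ge nB^4$. Then $k\ge1$ and $\mu\ge B^2$. We work in the ideal experiment and return to the algorithm at the end.

**Coverage.** Let $\mathcal C$ be the collection of position sets of the registered clusters, and let $N=|\mathcal C|$. Whatever the true labels are, the clusters that agree with them carry independent coins with the same law. Hence $\mathcal C$ is independent of the data.

There are at least $T/(4\Lambda_J)$ level-$J$ segments. Their numbers of registered clusters are independent, with mean $\tau2^{-J}$. By Lemma 1, each has second moment at most twice its mean. We claim that

$$Nv\ge c\rho(\eta)T/\log^8T\tag{5}$$

with probability at least $1-T^{-10}$.

If $\mu k>d$, then $J=0$ and $\tau=1$, so $Nv\ge T/4$ surely. Otherwise $\mathbb EN\ge\mu T/(4d)\ge B^2/2$. By (3), $Nv\ge\mu vT/(8d)$ with the required probability. It remains to bound $\mu v/d$ from below.

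If $2v>\bar v$, then $\mu v/d\ge\mu/(4\eta d)\ge c\rho(\eta)/\log T$.

If $2v\le\bar v$, then $k<\bar v$. Also $k<d$, because $\mu k\le d$. So $k=\lfloor M/(nB^4)\rfloor$. The maximality of $J$ gives

$$\lambda^{J+1}2^{(J+1)(J+2)/2}>\frac d{\mu k}\ge D.$$

Therefore $(J+2+\log\lambda)^2\ge2\log D$, and

$$\frac{\mu v}d\ge\frac{\mu k}{d}\cdot\frac{2^{\sqrt{2\log D}}}{4\lambda}\ge\frac{c}{B^8}\cdot\frac{M^2}{nd}\,2^{\sqrt{2\log D}}\ge\frac{c\rho(\eta)}{B^8}.$$

This proves (5).

**Error.** Condition on a collection $\mathcal C$ that satisfies (5) and has at most $B$ sets in each level-$J$ segment. A registered cluster carries the true labels. It therefore appears on the feature side exactly when $g$ makes at most one mistake on its $v$ positions.

Let $\eta_*\le\eta$ be the error of $g$, and put $q=(1-\eta_*)^{v-1}$. Since $v\le\bar v$, we have $q\ge1/2$ and $v\eta_*\le3/2$. For each registered cluster,

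$$\mathbb E\Delta=q\mathbf b,\qquad \mathbb EW=(1-\eta_*)^v+\eta_*q=q,$$

$$\mathbb E\|\Delta\|^2\le F^2\eta_*/v,\qquad \operatorname{Var}W\le\mathbb E(1-W)^2\le v\eta_*.$$

Terms from different segments are independent. So the variance of each average is at most $B/N$ times that of one term. Moreover,

$$\|\hat{\mathbf b}-\mathbf b\|\le2\|\bar\Delta-q\mathbf b\|+2\|\mathbf b\|\,|\bar W-q|,\qquad\|\mathbf b\|\le F\eta_*.$$

Consequently,

$$\mathbb E\big[\|\hat{\mathbf b}-\mathbf b\|^2\mid\mathcal C\big]\le\frac{8BF^2\eta_*}{Nv}\big(1+v^2\eta_*^2\big)\le\frac{26BF^2\eta}{Nv}.\tag{6}$$

**Memory.** Round the coordinates of $f/F$ to multiples of $T^{-6}$. A vector then takes at most $nB$ bits, and $\hat{\mathbf b}$ changes by $O(FT^{-5})$. Condition on the data and apply Lemma 1 to both $y$ and $\hat y$. On the resulting event, the lists, the current level-0 segments and the running sums take

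$$O\big((J+1)kB^2\cdot nB\big)=O\big(M(J+1)/B\big)$$

bits. This is at most $M/4$ for large $C_0$.

At any time, registered tags belong to at most $2d/\Lambda_J$ segments, so their expected number is at most $2\mu$. Apply (2) to the counts truncated at $B$, and take a union bound over time. Outside an event of probability $O(T^{-10})$, there are never more than $4\mu$ such tags. With their segment numbers they occupy at most $8\mu B\le M/4$ bits.

**Collisions.** Call a cluster *examined* if either side computes its tag. Until two distinct examined clusters share a tag, distinct clusters are distinct arguments of the random function. The algorithm and the ideal experiment can thus be coupled to agree until then.

In the ideal experiment, the set of examined clusters is independent of the tags. On the event of Lemma 1 it has at most $10T^2B^3$ elements. A collision among them has probability at most $100T^4B^62^{-B}\le T^{-10}$.

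The output always has norm $O(F)$. Rounding and all exceptional events therefore add $O(F^2T^{-10})$ to the mean squared error. Since $\eta\ge1/T$, the theorem follows from (5) and (6). □

### 6.4 Proof of Theorem 3

**Step 1: The hard distributions.** Let $m=n-1$ and let $\theta\in\mathbb R^m$ be a unit vector. Draw $\mathbf a$ uniformly from the sphere of radius $\sqrt m$, and put $u=\langle\theta,\mathbf a\rangle$. Draw $e\in\{0,1\}$ with conditional mean

$$\phi(u)=\frac\nu{4(1+\exp(-u))}.$$

Draw $y$ uniformly and independently, and set

$$s=y(1-2e),\qquad\mathbf x=s\,(1,\mathbf a).$$

Assumption 1 holds. Predicting by $s$ has loss $4\mathbb Ee\le\nu$, so Assumption 2 holds too.

The last $m$ coordinates of $\mathbf w^*$ equal $-\kappa\theta$, where

$$\kappa=2\mathbb E[u\phi(u)]=\tfrac\nu4\,\mathbb E[u\tanh(u/2)]\ge c\nu.$$

The inequality follows from $\mathbb Eu^2=1$, $\mathbb Eu^4\le3$ and the Paley–Zygmund inequality. Thus a learner with excess risk $\varepsilon$ gives an estimator of $\theta$ with squared error at most $\varepsilon/\kappa^2$.

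Write $\mathbf z=\mathbf a-u\theta$. Given $(y,u,e)$, this vector is uniform on a sphere of radius at most $\sqrt m$ in $\theta^\perp$. It is therefore centered and 2-sub-Gaussian. The score

$$\psi=\frac{\partial}{\partial u}\ln\Pr[e\mid u]=\frac{(e-\phi)\phi'}{\phi(1-\phi)}$$

satisfies $|\psi|\le1$, $\mathbb E[\psi\mid u]=0$ and $\mathbb E[\psi^2\mid u]\le\nu$, because $0\le\phi'\le\phi\le\nu/4$.

Let $N\le2T$ be the least multiple of $d$ with $N\ge T$. Freeze the state after time $T$, and cut the first $N$ items into *windows* of length $d$. Define

$$\Sigma=\sum_{t\le N}\psi_t\mathbf z_t,\qquad\mathcal I=\sup_\theta\mathbb E_\theta\big\|\mathbb E_\theta[\Sigma\mid S_T,\xi]\big\|^2.$$

By independence of the items,

$$\mathcal I\le\nu nN.\tag{7}$$

**Step 2: From information to risk.** Give $\theta$ the uniform prior and let $\hat\theta=\mathbb E[\theta\mid S_T,\xi]$. Put $\alpha=\mathbb E\langle\hat\theta,\theta\rangle=\mathbb E\|\hat\theta\|^2$, so that the Bayes risk is $1-\alpha$. Differentiating the likelihood shows that the tangential divergence of $\theta\mapsto\mathbb E_\theta\hat\theta$ is $\mathbb E_\theta\langle\hat\theta,\Sigma\rangle$. The divergence theorem on the sphere gives

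$$(m-1)\alpha=\mathbb E\langle\hat\theta,\Sigma\rangle.$$

We have $\Sigma\perp\theta$, and the component of $\hat\theta$ orthogonal to $\theta$ has second moment at most $\alpha-\alpha^2$. Cauchy–Schwarz yields $(m-1)^2\alpha^2\le\alpha(1-\alpha)\mathcal I$. The worst-case excess risk of the learner is therefore at least

$$\kappa^2(1-\alpha)\ge\frac{\kappa^2(m-1)^2}{(m-1)^2+\mathcal I}\ge c\nu^2\min\Big\{1,\frac{n^2}{\mathcal I}\Big\}.\tag{8}$$

It remains to bound $\mathcal I$. From now on $\theta$ is fixed.

**Step 3: Reduction to one window.** Let $\mathcal G$ be generated by the seed and all $(y_t,u_t,e_t)$. Let $R_t$ be the state just after $\mathbf x_t$ is read, and $R_0$ the state just before $\mathbf x_1$ is read. Given $\mathcal G$, the state $R_t$ is a function of $R_{t-1}$ and the independent input $\mathbf z_t$. For $I=(i,i']$, put

$$V_I=\mathbb E\Big[\sum_{t\in I}\psi_t\mathbf z_t\ \Big|\ \mathcal G,R_i,R_{i'}\Big].$$

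Jensen's inequality and Lemma 3, applied given $\mathcal G$, show that

$$\mathbb E\big\|\mathbb E[\Sigma\mid S_T,\xi]\big\|^2\le\sum_{\text{windows }Q}\mathbb E\|V_Q\|^2.\tag{9}$$

Fix a window $Q$. The labels that arrive while its features are being read belong to another window. Fix those labels and the seed.

For *every* state $r$ and *every* string $\mathbf y\in\{-1,1\}^Q$, consider the following run. Start from $r$, draw fresh $(\mathbf a_t,e_t)$, and feed the features $y_t(1-2e_t)(1,\mathbf a_t)$ for $t\in Q$. The run is defined even if the labels $\mathbf y$ could never have led to $r$. For $I\subseteq Q$, let $\Phi^r_I(\mathbf y)$ be the value of $\mathbb E\|V_I\|^2/(3\nu M)$ in this run.

This quantity depends only on the labels up to the end of $I$. It is subadditive by Lemma 3, and it is at most $|I|n/(3M)$ by the argument for (7).

**Step 4: Uniform labels hide the mistakes.** We claim that for every $r$, every interval $I=(i,i']\subseteq Q$, and all fixed labels before $I$,

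$$\mathbb E_{\mathbf y_I}\Phi^r_I(\mathbf y)\le1,\tag{10}$$

where $\mathbf y_I$ is uniform.

With uniform $\mathbf y_I$, the signs $s_I$ are uniform and independent of $(R_i,u_I,e_I,\mathbf z_I)$. Conditioning on $(\mathbf y_I,u_I,e_I)$ is the same as conditioning on $(s_I,u_I,e_I)$. The state $R_{i'}$ is a function of $(R_i,s_I,u_I,\mathbf z_I)$. Given $u_I$, the variables $e_t$ are independent of one another and of $(R_i,s_I,\mathbf z_I)$. Hence

$$V_I=\sum_{t\in I}\psi_t\hat{\mathbf z}_t,\qquad\hat{\mathbf z}_t=\mathbb E[\mathbf z_t\mid R_i,R_{i'},s_I,u_I].$$

Given $(R_i,R_{i'},s_I,u_I)$, the $\psi_t$ are independent and centered, so the cross terms vanish. Applying Lemma 2 to $\mathbf z_I$ given $(R_i,s_I,u_I)$, we obtain

$$\mathbb E\|V_I\|^2\le\nu\sum_{t\in I}\mathbb E\|\hat{\mathbf z}_t\|^2\le4\nu M\ln2\le3\nu M.$$

This proves (10).

When features come first, the labels of $Q$ are independent of the starting state and of the variables fixed in Step 3. So (10) applies to the actual process with $I=Q$. By (9), $\mathcal I\le6\nu MT/d$. Together with (8), this proves the features-first claim.

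**Step 5: Labels first.** Now the starting state may depend on the labels of $Q$. The state and these labels are still jointly independent of $(\mathbf a_t,e_t)_{t\in Q}$. Hence, given the variables fixed in Step 3,

$$\mathbb E\|V_Q\|^2\le3\nu M\ \mathbb E_{\mathbf y}\max_r\Phi^r_Q(\mathbf y).$$

Suppose $nd\ge M^2$. Cut $Q$ into pieces of length $\lceil M/n\rceil\le2M/n$, the last possibly shorter. Put $h=\max\{1,\lceil\log D\rceil\}$. There are at most $M2^h$ pieces, and we add empty pieces to reach this number. Let $Y_i$ be the label string of the $i$-th piece.

By Step 3 and (10), each of the $2^M$ families $\Phi^r$ is admissible. Subadditivity and Lemma 4 give

$$\mathbb E\|V_Q\|^2\le24\nu M^2(h+1)^22^{\sqrt{2h}}.$$

Since $M^2=nd/D$, it follows from (9) that

$$\mathcal I\le C\nu nT\log^2(2D)\,\frac{2^{\sqrt{2\log D}}}D.\tag{11}$$

If $nd<M^2$, then $D=1$ and (11) follows from (7).

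**Step 6: The noise term.** For the last bound we exchange the roles of features and labels. Let $\mathcal H$ be generated by the seed, the first $N$ features, and the states $S_0,S_d,S_{2d},\dots,S_N$. Put $\hat\psi_t=\mathbb E[\psi_t\mid\mathcal H]$, so that $\mathbb E[\Sigma\mid\mathcal H]=\sum_t\hat\psi_t\mathbf z_t$.

Given the seed and the features, the labels are independent inputs, and the $\psi_t$ are centered and bounded by 1. Let $Q=(id,(i+1)d]$ and $t\in Q$. By the first claim of Lemma 3, the only states that enter $\hat\psi_t$ are $S_{id}$ and $S_{(i+1)d}$. Lemma 2, applied given the seed, the features and $S_{id}$, yields

$$\sum_{t\in Q}\mathbb E\hat\psi_t^2\le2M\ln2.$$

Apart from these two states, $\hat\psi_t$ depends only on the seed, the features of the previous window, and $(s_Q,u_Q)$. No feature of $Q$ has arrived by time $(i+1)d$. Thus $\hat\psi_t$ is determined by $\mathcal G$ and the vectors $\mathbf z$ of earlier windows. Each $\mathbf z_t$ is centered given $\mathcal G$ and all the other vectors, so the terms $\hat\psi_t\mathbf z_t$ are orthogonal. Therefore

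$$\mathcal I\le2nM\,\frac Nd\le4\nu nT\cdot\frac M{\nu d}.\tag{12}$$

Combining (7), (11) and (12) gives $\mathcal I\le C\nu nT\rho(\nu)\log^2(2D)$. Substituting into (8) completes the proof. □

### 6.5 Proof of Theorem 1

The hypotheses give $D\le T$, $\nu\ge n/T$ and $\nu n/(\rho(\nu)T)\le\nu^2$. The lower bound is then Theorem 3.

For the upper bound, consider one repetition of Step 1 of Algorithm 2. Each group average is unbiased for $\mathbf w^*$, with mean squared error at most $2nL(\mathbf w)/(1000n)$. It therefore lies within $r=\sqrt{L(\mathbf w)/125}$ of $\mathbf w^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages do so except with probability $e^{-B/8}$.

In that case the selected ball has radius at most $2r$ and contains one of these averages. Its center is then within $3r$ of $\mathbf w^*$, by the usual median argument [10]. After projection and rounding, the new model satisfies

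$$L(\mathbf w^+)\le\nu+L(\mathbf w)/4+T^{-2}.$$

After $\lceil\log T\rceil$ repetitions, $L(\mathbf w)\le4\nu$ with probability at least $1-T^{-5}$. This stage takes $O(d\log T+n\log^2T)\le T/2$ rounds and $O(n\log^2T)\le M$ bits.

Condition on such a model. A mistake of $g$ has squared loss at least 1, so the error of $g$ is at most $\eta=\min\{1,4\nu\}$. By isotropy,

$$\mathbf w^*=\mathbf w+\mathbb E\big[(g(\mathbf x)-\langle\mathbf w,\mathbf x\rangle)\mathbf x\big]+\mathbf b.$$

Since $|g(\mathbf x)-\langle\mathbf w,\mathbf x\rangle|\le|y-\langle\mathbf w,\mathbf x\rangle|$, the average $\hat{\mathbf h}$ estimates the middle term with mean squared error $O(\nu n/T)$. Theorem 2 applies to the last term with $F^2=8n$ and $\rho(\eta)\ge\rho(\nu)/4$. The vectors $\mathbf w$ and $\hat{\mathbf h}$ fit in the remaining $M/2$ bits.

The final projection does not increase the error, and it bounds the squared error by 4 on the failure event. Adding these contributions proves the upper bound. □

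### 6.6 Proof of Corollary 4

If $M\ge\nu d+\sqrt{nd}$, then $\rho(\nu)=1$. Conversely, $\mathcal R\le A\nu n/T$ and Theorem 1 give $\rho(\nu)\ge c/(A\log^2T)$. The inequality $\sqrt{2x}\le1+x/2$ shows that

$$\rho(\nu)\le\min\Big\{\frac M{\nu d},\ \frac{2M}{\sqrt{nd}}\Big\},$$

which gives the bound on $M$. When features come first and $T\ge CAn/\nu$, the term $c\nu^2$ in Theorem 3 exceeds $A\nu n/T$. The other term then forces $M\ge cnd/A$. □

## 7 CONCLUSION

For i.i.d. least squares with bounded isotropic features and labels that arrive a fixed time early, we determined the minimax trade-off among memory, delay, noise and sample size, up to logarithms and in the range of Theorem 1. Accurate hints reduce the memory needed to join the two streams from linear in the delay to its square root. Below that threshold, the optimal rate contains the factor $2^{\sqrt{2\log D}}$, which the label sieve attains and no algorithm improves by more than logarithms.

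The results are theoretical, and we have not optimized the logarithmic factors. The sieve relies on features arriving in the same order as their labels. The optimal trade-off under delays that reorder the stream remains open, as does a matching lower bound for the zero-one loss.
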